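# Logarithmically Many Observations Suffice: $\widetilde{\mathcal O}(\sqrt T)$ Regret in Overcomplete Average-Reward POMDPs with Known Observation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators for POMDPs with a known observation model invert that model, so they need at least as many observations as states. We remove this requirement for dynamics in which every state has at most $k$ successors and $k$ predecessors per action. It is enough that the sensor has an *approximate* left inverse with entrywise error $\gamma\le 1/(10k)$. For fixed $k$, such sensors exist with $\mathcal O(\log S)$ observations for $S$ states. They can carry arbitrarily little information per step, and one sensor works for all dynamics of degree $k$. Under a multi-step form of the usual positivity assumption, we estimate each transition matrix at the parametric rate and obtain $\widetilde{\mathcal O}(\sqrt T)$ regret against the optimal policy, with a polynomial prefactor for these sensors. For more reliable sensors, still of polylogarithmic size, the same rate holds with no mixing assumption and only a bounded bias span. The condition on $\gamma$ is optimal up to a constant: at $\gamma=16/k$, regret can remain linear for exponentially many steps.

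## 1 INTRODUCTION

In a Partially Observable Markov Decision Process (POMDP), the agent sees its environment through a sensor. The sensor is often calibrated in advance, while the dynamics must be learned online. For this setting, Russo et al. (2025a) obtain $\widetilde{\mathcal O}(\sqrt T)$ average-reward regret. They apply the pseudo-inverse of the observation matrix to consecutive observations, which requires the number of observations $O$ to be at least the number of states $S$.

A sensor with far fewer outputs than states is, however, a basic reason to use a POMDP. This *overcomplete* case is exponentially hard in general (Jin et al., 2020). The standard remedy assumes that several consecutive observations reveal the state. That assumption involves the unknown dynamics, so it cannot be checked on the sensor and does not say how to design one.

We ask how small a known sensor can be when the dynamics are local, meaning that each state has few neighbours in an unknown graph. Logarithmic size turns out to be enough, even if the sensor is too noisy to track the state.

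**Contribution**

- We prove that tensor powers of an approximately invertible sensor are stably invertible on the paths of *every* bounded-degree graph (Lemma 5.1). This gives an estimator for each action's transition matrix (Lemma 5.2).
- We prove $\widetilde{\mathcal O}(\sqrt T)$ regret for a class that contains the setting of Russo et al. (2025a) as well as POMDPs with $O=\mathcal O(\log S)$ (Theorem 6.1).
- For reliable sensors, we prove $\widetilde{\mathcal O}(D\sqrt{kS^3A^3T})$ regret, where $D$ bounds the bias span. No reachability or mixing is assumed (Theorem 6.2).
- We show that $k\gamma=\mathcal O(1)$ is necessary (Theorem 7.1).

The guarantees are statistical. Our procedures are not computationally efficient.

## 2 RELATED WORKS

**Learning in POMDPs** In the **average-reward** setting, Xiong et al. (2022) obtain $\widetilde{\mathcal O}(T^{2/3})$ regret. Russo et al. (2025a) reach $\widetilde{\mathcal O}(\sqrt T)$ with a known sensor, and Russo et al. (2025b) with an unknown one. All three need observation matrices of full column rank.

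In the **episodic** setting, Liu et al. (2022) handle overcomplete POMDPs that are $m$-step revealing, with regret of order $T^{2/3}$ and a factor exponential in $m$. Chen et al. (2023) show that this exponent is unavoidable for that class. Pairwise separation can replace the rank condition when transitions are deterministic (Jin et al., 2020) or the hidden variable is static (Chen et al., 2024).

**Overcomplete models** The closest estimation result is that of Sharan et al. (2017), who learn sparse overcomplete hidden Markov models efficiently, without knowing the emissions. They need well-conditioned transitions, few short cycles, and random emissions of small support. We use knowledge of the sensor and need none of these three conditions. Our sensor condition is borrowed from compressed sensing (Donoho and Elad, 2003; Juditsky and Nemirovski, 2011). Appendix A gives a comparison table and credits the tools used in the proofs.

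## 3 PRELIMINARIES

**Partially Observable MDP** There are $S\ge2$ states, $A$ actions, $O$ observations and a known horizon $T\ge2$. At step $t$ the agent chooses $a_t$, observes $o_t\sim\mathbb O_{a_t}(\cdot|s_t)$ and earns a known reward $r(o_t)\in[0,1]$. The state then moves to $s_{t+1}\sim\mathbb T_{a_t}(\cdot|s_t)$. A *model* is a family $\theta=\{\mathbb T_a\}_a$, and $\theta^*$ is the true one. We write $\|\theta-\theta'\|=\max_{s,a}\|\mathbb T_a(\cdot|s)-\mathbb T'_a(\cdot|s)\|_1$ and $|x|=\|x\|_1$ for vectors.

**Policies in POMDPs** A *word* is a sequence of action-observation pairs. A *tree* of depth $j$ is a deterministic history-dependent policy for $j$ steps. Let $\mathbb B_{a,o}(u,s)=\mathbb T_a(u|s)\mathbb O_a(o|s)$, and let $\mathbb B_w$ be the product of these matrices along a word $w$. From a prior $b$, the belief after $w$ is $b_w=\mathbb B_wb/|\mathbb B_wb|$. We write $\hat b(w)$ for this belief when the prior is uniform, and take it uniform if $w$ has zero likelihood.

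**From POMDP to Belief MDP** Let $\rho^*$ be the optimal long-run average reward. A *bias function* is a solution $v$ of
$$\rho^*+v(b)=\max_a\mathbb E[r(o)+v(b')\mid b,a],$$
where $b'$ is the next belief.

Our algorithms plan with discount $\beta=1-1/T$. Let $V_\theta$ be the optimal discounted value. Set $\rho_\theta=\max_bV_\theta(b)/T$ and $h_\theta=V_\theta-T\rho_\theta\le0$. Then
$$\rho_\theta+h_\theta(b)=\max_aQ_\theta(b,a),\qquad Q_\theta(b,a)=\mathbb E_\theta[r(o)+\beta h_\theta(b')\mid b,a].\tag{1}$$
Let $\pi_\theta(b)$ be a maximizer. Summing (1) along any policy gives $\rho^*\le\rho_{\theta^*}$. Up to constants, $h_\theta$ and $Q_\theta(\cdot,a)$ are suprema of linear functions with coefficients in $[0,T]$, so they are $(T/2)$-Lipschitz.

## 4 PROBLEM FORMULATION

The sensor $\{\mathbb O_a\}_a$ and the constants below are known. The transitions and their supports are unknown. A directed graph has *degree $k$* if all its in-degrees and out-degrees are at most $k$.

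**Assumption 1 (Bounded Degree).** The support graph of each $\mathbb T_a$ has degree $k$.

**Assumption 2 (Incoherent Sensor).** For each $a$ and $s$ there is a function $\psi_{a,s}$ of the observation, with $|\psi_{a,s}|\le\kappa$, such that $G_a(s,v)=\sum_o\psi_{a,s}(o)\mathbb O_a(o|v)$ satisfies
$$G_a(s,s)=1,\qquad |G_a(s,v)|\le\gamma\quad(v\ne s).$$

This condition involves only the sensor and can be checked by linear programming. If $\sigma_S(\mathbb O_a)\ge\alpha$, as in Russo et al. (2025a), the rows of $\mathbb O_a^\dagger$ give $\gamma=0$ and $\kappa=1/\alpha$. A positive $\gamma$ allows exponentially smaller sensors.

**Example 4.1.** Give each state a codeword $\xi_s\in\{\pm1\}^d$. The sensor reports a random coordinate and a noisy copy of the bit stored there:
$$\mathbb O((i,\sigma)|s)=\frac{1+\alpha\sigma\xi_s(i)}{2d},\qquad \psi_s(i,\sigma)=\frac{\sigma\xi_s(i)}{\alpha},\qquad 0<\alpha<1.$$
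Then $\kappa=1/\alpha$ and $G(s,v)=\langle\xi_s,\xi_v\rangle/d$. By Hoeffding's inequality and a union bound, suitable codewords exist for $d=\lceil4\gamma^{-2}\log S\rceil$. Each observation carries at most $\alpha^2$ nats about the state, while the dynamics may create $\log k$ nats per step. Appending further outputs, such as a reward signal, does not change $\gamma$ or $\kappa$.

**Assumption 3 ($n$-step Reachability).** For all words $w$ of length $n$ and all states $s,u$, we have $\mathbb B_w(u,s)\ge\epsilon|\mathbb B_we_s|$.

For $n=1$ this is the condition $\mathbb T_a(u|s)\ge\epsilon$ of Russo et al. (2025a). Suppose instead that all products of $n$ transition matrices have entries at least $\epsilon_0$, and that the sensor's likelihood ratios are at most $c$. Then the assumption holds with $\epsilon=\epsilon_0c^{-n}$. For random walks on expanders seen through Example 4.1 with fixed $\alpha$, this gives $n=\mathcal O(\log S)$ and $\epsilon=S^{-\mathcal O(1)}$.

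Our second theorem replaces Assumptions 2 and 3 by the following one. Let $\ell=\lceil\log_2S\rceil$.

**Assumption 4 (Reliable Sensor).** For each $a$ and $s$ there is a set $E_{a,s}$ of observations with $\mathbb O_a(E_{a,s}|s)\ge1-\gamma$ and $\mathbb O_a(E_{a,s}|v)\le\gamma$ for $v\ne s$, where $\gamma=1/(120k^2(\ell+1)^2)$.

The code of Kautz and Singleton (1964) gives an example. Identify states with distinct polynomials $f$ of degree less than $\ell$ over a field of size $q\ge2\ell/\gamma$. Emit $(x,f(x))$ for uniform $x$, and allow arbitrary state-dependent noise with probability $\gamma/2$. Then $O=q^2=\mathcal O(k^4\log^6S)$.

**Learning Objective** The agent follows a single trajectory. Its regret is $\mathcal R_T=T\rho^*-\sum_{t<T}r(o_t)$.

## 5 PATH-WISE ESTIMATION PROCEDURE

Assume $k\gamma\le1/10$ and define
$$m=\left\lceil\frac{\log S}{\log(1/(3k\gamma))}\right\rceil\quad(m=1\text{ if }\gamma=0),\qquad\Gamma=\kappa(3k\kappa)^m.$$
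The constant $\Gamma$ is polynomial in $S$ for fixed $k$ and $\kappa$. Moreover,
$$\Gamma\le3k\kappa^2S\qquad\text{whenever }\gamma\le1/(10k^2\kappa).\tag{2}$$

When $O\ll S$, pairs of observations give too few equations. We therefore estimate the law of a hidden path $p=(p_0,\dots,p_m)$.

> **Algorithm 1: Path-wise estimation.** For each action $a$:
>
> 1. Repeat $N$ times: play $a$ for $n+m+1$ steps and keep the last $m+1$ observations $o_0,\dots,o_m$.
> 2. For every sequence $p$ of $m+1$ states, let $\hat c(p)$ be the average of $\prod_j\psi_{a,p_j}(o_j)$.
> 3. Let $\hat\mu$ minimize $\|G_a^{\otimes(m+1)}\mu-\hat c\|_\infty$ over distributions $\mu$ supported on the paths of some graph of degree $k$.
> 4. Return $\widehat{\mathbb T}_a(u|s)=\hat\mu(p_1=u\mid p_0=s)$, chosen arbitrarily where undefined.

For $\gamma=0$, step 2 is the inversion of observation pairs used by Russo et al. (2025a).

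### 5.1 Theoretical Guarantees

Coherence alone makes $G_a^{\otimes(m+1)}$ injective on supports of size about $1/\gamma$. The next lemma handles supports of size up to $S(2k)^m$.

**Lemma 5.1.** *Let Assumption 2 hold with $k\gamma\le1/10$. Every signed vector $\mu$ supported on the paths of a graph of degree $2k$ satisfies*
$$\|\mu\|_\infty\le2(5/4)^m\,\|G_a^{\otimes(m+1)}\mu\|_\infty.$$

The proof inverts the sensor exactly on the predecessors of each state. This cancels all interference between paths that merge, and the interference from paths that stay apart decays geometrically.

**Lemma 5.2.** *Under Assumptions 1–3 with $k\gamma\le1/10$, with probability at least $1-\delta$ the output $\hat\theta$ of Algorithm 1 satisfies*
$$\|\hat\theta-\theta^*\|\le\frac{8\Gamma}{\epsilon}\sqrt{\frac{2\log(2AS^{m+1}/\delta)}{N}}=:\frac\eta2.$$

## 6 PATH-WISE UCRL ALGORITHM

The algorithm keeps a set $\mathcal C$ of models and follows the most optimistic one until the rewards refute it.

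> **Algorithm 2: Path-wise UCRL.** Input: a set $\mathcal C$, a window $M$ and a threshold $\Lambda$. In each episode, starting at a time $t_0$:
>
> 1. Choose $\theta\in\arg\max_{\theta'\in\mathcal C}\rho_{\theta'}$.
> 2. At time $t$, let $w_t$ be the last $\min(M,t-t_0)$ steps. Compute $\hat b_t=\hat b(w_t)$ in model $\theta$ and play $\pi_\theta(\hat b_t)$.
> 3. Compute $R_t=\rho_\theta+h_\theta(\hat b_t)-r(o_t)-\beta h_\theta(\hat b_{t+1})$. Let $Y$ be the sum of the $R_t$ with $t\ge t_0+2M$.
> 4. As soon as $Y>\Lambda$, end the episode and update $\mathcal C$.

Ties are broken deterministically. If $\mathcal C$ is empty, the agent acts arbitrarily. Parameter values are given in Appendices C and D.

**Version I: incoherent sensors** Lemma 5.2 uses non-adaptive actions, which cost reward. We run Algorithm 1 with only $N=\lceil\Gamma\sqrt T\rceil$, so the error has order $T^{-1/4}$. Its square has order $T^{-1/2}$, which lets us treat the remaining problem as linear.

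Initially, $\mathcal C$ consists of the models that satisfy Assumptions 1 and 3 and lie within $\eta/2$ of $\hat\theta$. In an episode with model $\theta$, let $f_t(s,\theta')$ be the expectation of $R_t$ when the episode's policy is run in model $\theta'$ from window $w_{t-M}$ and state $s_{t-M}=s$. This is a polynomial in $\theta'$, known to the agent. Set
$$x_t=\sum_s\hat b_{t-M}(s)\,\nabla_{\theta'}f_t(s,\theta')\big|_{\theta'=\theta},$$
and let $X$ be the sum of $x_t$ over the same times as $Y$. The update keeps the models $\theta'\in\mathcal C$ with
$$|Y-\langle X,\theta'-\theta\rangle|\le B,\tag{3}$$
for a radius $B$ of order $\sqrt T$.

**Theorem 6.1.** *Under Assumptions 1–3 with $k\gamma\le1/10$, with probability at least $1-2\delta$ Version I satisfies*
$$\mathcal R_T\le\widetilde{\mathcal O}\!\left(\Gamma\,n^3\epsilon^{-6}S^2A^{3/2}\sqrt T\right).$$
*In particular, for every $\alpha\in(0,1)$ there is one sensor with $O=\mathcal O(k^4\alpha^{-2}\log S)$ for which this holds with $\Gamma\le3kS/\alpha^2$, for all dynamics satisfying Assumptions 1 and 3.*

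The last claim follows from Example 4.1 and (2). Taking $\gamma=0$, $k=S$ and $n=1$ recovers the setting and the rate of Russo et al. (2025a), with different polynomial factors.

**Version II: reliable sensors** Under Assumption 4, data from arbitrary adaptive policies identify the transitions that those policies use (Lemma D.2). No exploration phase is needed. We fix a finite net $\Theta$ of models and initial states. The set $\mathcal C$ consists of the elements of $\Theta$ whose log-likelihood, on the whole trajectory so far, is within $L=\log(2|\Theta|T^2/\delta)$ of the maximum.

**Theorem 6.2.** *Let Assumptions 1 and 4 hold, and suppose there is a bias function of span at most $D/2$, with $D\ge1$ known. With probability at least $1-5\delta$, Version II satisfies*
$$\mathcal R_T\le\widetilde{\mathcal O}\!\left(D\sqrt{kS^3A^3T}\right).$$

## 7 LOWER BOUND

The constant $1/10$ in Theorem 6.1 cannot be raised to $16$.

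**Theorem 7.1.** *Let $k\ge16$ and $S\ge2k$ be powers of two, and let $A=2$. There is a sensor with $O\le4S$ that satisfies Assumption 2 with $\gamma=16/k$ and $\kappa=2$, and has the following property. For every algorithm and every $T\le2^{S/k-1}$, some instance satisfying Assumptions 1 and 3, with $n\le\log_2S$ and $\epsilon=S^{-7}$, has*
$$\mathbb E\,\mathcal R_T\ge T/S^4-1.$$

Hence no bound of the form $\mathrm{poly}(S)\,T^{1-c}$ with $c>0$ holds for this class.

## 8 CONCLUSIONS AND FUTURE WORKS

For local dynamics, a known sensor only needs an inverse that is accurate to order $1/k$. This reduces the required number of observations from $S$ to $\mathrm{poly}(k)\log S$ and preserves the $\sqrt T$ rate. It remains open to determine the critical value of $k\gamma$, to decide whether Theorem 6.1 needs Assumption 3, and to make the procedures computationally efficient.

## APPENDIX ORGANIZATION

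Appendix A compares with earlier work. Appendix B proves the estimation lemmas. Appendices C, D and E prove Theorems 6.1, 6.2 and 7.1. Appendix F contains the tools shared by the two upper bounds.

## A COMPARISON WITH RELATED WORKS

| Work | Sensor | Dynamics | Allows $O\ll S$ | Guarantee |
|---|---|---|---|---|
| Russo et al. (2025a) | known, full rank | one-step positivity | No | $\sqrt T$ |
| Liu et al. (2022) | unknown | multi-step revealing, jointly with the sensor | Yes | $T^{2/3}$, episodic |
| Sharan et al. (2017) | unknown, random, small support | sparse, well conditioned, few short cycles | Yes | estimation, no control |
| Theorem 6.1 | known, incoherent | degree $k$, $n$-step positivity | Yes | $\sqrt T$ |
| Theorem 6.2 | known, reliable | degree $k$, bounded span | Yes | $\sqrt T$ |

Several tools come from earlier work:

- Finite-window policies are studied by Kara and Yüksel (2022) and Jordan and Kamgarpour (2026).
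- Exploring for $\sqrt T$ steps and then linearizing appears, for bandits, in Liu and Wang (2023).
- The episode count in Appendix C is an eluder argument (Russo and Van Roy, 2013).
- Optimistic likelihood sets follow Liu et al. (2022).
- The forgetting argument in Lemma C.1 is classical (Cappé et al., 2005).
- Lemma D.1 uses the exterior-product view of filtering of Atar and Zeitouni (1997).

## B PROOFS OF LEMMAS 5.1 AND 5.2

**Proof of Lemma 5.1.** Write $G=G_a$, and let $P(u)$ be the set of predecessors of $u$. The principal submatrix $G_{P(u)}$ has unit diagonal and off-diagonal absolute row sums at most $2k\gamma\le1/5$. Its inverse therefore has absolute row sums at most $5/4$. For each edge $(s,u)$, define
$$H_{s,u}(v)=\sum_{s'\in P(u)}G_{P(u)}^{-1}(s,s')\,G(s',v).$$
Then $H_{s,u}(v)=\mathbf 1\{v=s\}$ for $v\in P(u)$, and $|H_{s,u}(v)|\le5\gamma/4$ for all other $v$.

For paths $p,p'$ of the graph, set
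$$K(p,p')=G(p_m,p'_m)\prod_{j<m}H_{p_j,p_{j+1}}(p'_j).$$
Each row of $K$ is a combination of rows of $G^{\otimes(m+1)}$ with total absolute weight at most $(5/4)^m$. Hence
$$\|K\mu\|_\infty\le(5/4)^m\|G^{\otimes(m+1)}\mu\|_\infty.\tag{4}$$

We now show that $K$ is diagonally dominant. Clearly $K(p,p)=1$. If $p'_j\ne p_j$ and $p'_{j+1}=p_{j+1}$, then $p'_j\in P(p_{j+1})$, so $K(p,p')=0$. A nonzero off-diagonal entry thus requires the paths to differ in exactly their last $j$ positions, for some $1\le j\le m+1$.

Put $\lambda=5k\gamma/2\le1/4$ and fix $p$.

- For $j\le m$ there are at most $(2k)^j$ such paths $p'$. Together they contribute at most $\lambda^j$.
- For $j=m+1$ there are at most $S(2k)^m$. Together they contribute at most $S\lambda^m\gamma\le\gamma$, by the choice of $m$.

So $\sum_{p'\ne p}|K(p,p')|\le1/3+1/10<1/2$. This gives $\|K\mu\|_\infty\ge\|\mu\|_\infty/2$, and (4) completes the proof. ∎

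**Proof of Lemma 5.2.** Fix $a$. For each repetition, take the conditional law of its last $m+1$ hidden states given everything before that repetition. Let $\mu^*$ be the average of these laws. Then $\mu^*(p)=\nu(p_0)\prod_j\mathbb T_a(p_{j+1}|p_j)$ for a distribution $\nu$, and $\nu\ge\epsilon$ by Assumption 3.

Observations are independent given the hidden path. By Azuma's inequality and a union bound over $a$ and $p$, with probability at least $1-\delta$,
$$\|\hat c-G_a^{\otimes(m+1)}\mu^*\|_\infty\le e:=\kappa^{m+1}\sqrt{2\log(2AS^{m+1}/\delta)/N}.$$
Since $\mu^*$ is feasible in step 3, we get $\|G_a^{\otimes(m+1)}(\hat\mu-\mu^*)\|_\infty\le2e$.

The union of the two graphs has degree $2k$, and at most $(2k)^m$ of its paths start at $s$. Lemma 5.1 therefore gives
$$\sum_{p:\,p_0=s}|\hat\mu(p)-\mu^*(p)|\le4(5k/2)^me.$$
Conditioning on $p_0=s$ multiplies this error by at most $2/\nu(s)\le2/\epsilon$. ∎

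## C PROOF OF THEOREM 6.1

### Notation and Useful Quantities

A model *forgets in $M$ steps* if, for every prior $b$ and every tree of depth $M$,
$$\mathbb E\,|b_w-\hat b(w)|\le T^{-2},\tag{F}$$
where $w$ is generated by that model from $b$. We set
$$M=n\lceil\epsilon^{-1}\log(2T^2)\rceil,\quad D=\frac{2(M+n+1)}{S\epsilon},\quad\bar R=D+1,\quad L=\log\frac{2T^2}\delta,\quad d=S^2A,$$
$$B=8\bar R\big(\sqrt{MTL}+M^2\eta^2T\big),\quad J=\big\lceil d\log\big(1+(dT\bar RM)^2\big)\big\rceil,\quad\Lambda=5\sqrt J\,B.$$

**Lemma C.1.** *Under Assumption 3, (F) holds and $V_\theta$ has span at most $D$.*

*Proof.* Split $w$ into blocks $w^1,w^2,\dots$ of length $n$. Let $g_i(u)$ be the likelihood, starting from $u$, of the blocks after $w^i$. Given $w$, the states at the block boundaries form a Markov chain. Its $i$-th kernel is proportional to $\mathbb B_{w^i}(u,s)g_i(u)$ and does not depend on the prior. Since $\epsilon\le\mathbb B_{w^i}(u,s)/|\mathbb B_{w^i}e_s|\le1$, this kernel is at least $\epsilon g_i(u)/|g_i|$. Hence $|b_w-\hat b(w)|\le2(1-\epsilon)^{M/n}\le T^{-2}$.

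Let $\sigma$ be the span of $V=V_\theta$, and let $\sigma_\epsilon$ be its span over beliefs with all entries at least $\epsilon$. Dynamic programming and $0\le V\le T$ give
$$\big|V(b)-\max_\Pi\mathbb E_b^\Pi V(b_w)\big|\le j,$$
where $\Pi$ ranges over trees of depth $j$. Taking $j=n$ yields $\sigma\le\sigma_\epsilon+2n$.

Taking $j=M$ and using (F) shows that $V(b)$ is within $M+1$ of $\max_\Pi\sum_sb(s)\,\mathbb E_s^\Pi V(\hat b(w))$. Two beliefs with entries at least $\epsilon$ are within $1-S\epsilon$ in total variation. Thus $\sigma_\epsilon\le2(M+1)+(1-S\epsilon)\sigma$, and $\sigma\le D$. ∎

It follows that $|R_t|\le\bar R$. We work on the event of Lemma 5.2. There the initial set $\mathcal C$ contains $\theta^*$ and has diameter at most $\eta$. We may assume $M\eta\le1$, since otherwise $B\ge T$ and the final bound is trivial.

### The True Model Is Never Removed

Fix an episode with model $\theta$, and put $v=\theta^*-\theta$. For the concentration argument, imagine that the episode's policy is never stopped. Let $\mathcal G_t$ be generated by the steps before $t$ and by $s_0,\dots,s_t$.

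Each term of the polynomial $f_t(s,\cdot)$ contains $M$ transition factors. Replacing a stochastic factor by $|v|$ multiplies the total mass by at most $\|v\|$. Writing $g_t(s)$ for the gradient at $\theta$, Taylor's formula on the segment from $\theta$ to $\theta^*$ gives
$$|\langle g_t(s),v\rangle|\le\bar RM\eta,\qquad|f_t(s,\theta^*)-f_t(s,\theta)-\langle g_t(s),v\rangle|\le\tfrac12\bar RM^2\eta^2.\tag{5}$$
The same reasoning gives $\|g_t(s)\|_\infty\le\bar RM$. Also $\mathbb E[R_t|\mathcal G_{t-M}]=f_t(s_{t-M},\theta^*)$, and $|f_t(s,\theta)|\le1/T$ by Lemma F.1.

Next consider $\langle g_t(s_{t-M})-x_t,v\rangle$. It is a function of $(w_{t-M},s_{t-M})$ bounded by $2\bar RM\eta$. Condition on $\mathcal G_{t-2M}$. If the next $M$ transitions followed $\theta$, then (F) would bound its mean in absolute value by $\bar RM\eta T^{-2}$. Under $\theta^*$, the law of $(w_{t-M},s_{t-M})$ differs by at most $M\eta$ in $\ell_1$, by (9). So the true mean is at most $2\bar RM^2\eta^2+\bar RT^{-2}$ in absolute value.

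Combining these bounds, $\zeta_t=R_t-\langle x_t,v\rangle$ satisfies
$$|\zeta_t|\le2\bar R,\qquad\big|\mathbb E[\zeta_t|\mathcal G_{t-2M}]\big|\le3\bar RM^2\eta^2+2\bar R/T.$$
Apply Lemma F.3 with $\tau=2M+1$, and take a union bound over at most $T$ episodes. With probability at least $1-\delta$, all partial sums of $\zeta_t$ in all episodes are at most $B$ in absolute value. On this event $\theta^*$ satisfies every constraint (3), so $\rho_\theta\ge\rho^*$ in every episode.

### Number of Episodes

Suppose $J$ episodes are completed, with models $\theta_j$ and sums $X_j$. Put $v_j=\theta^*-\theta_j$. The stopping rule and (3) give
$$\langle X_j,v_j\rangle>\Lambda-B\ge4\sqrt J\,B,\qquad|\langle X_i,v_j\rangle|\le2B\quad(i<j).$$
The second bound holds because both $\theta_j$ and $\theta^*$ satisfy the $i$-th constraint.

Let $U_j=I/(SA)+\sum_{i<j}X_iX_i^\top$. Since $\|v_j\|_2^2\le4SA$, we have $v_j^\top U_jv_j\le4JB^2$. Cauchy–Schwarz gives $X_j^\top U_j^{-1}X_j\ge4$, so $\det U_{j+1}\ge5\det U_j$. On the other hand, $\sum_j\|X_j\|_2\le T\bar RM\sqrt d$. Therefore
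$$5^J\le\frac{\det U_{J+1}}{\det U_1}\le\big(1+(dT\bar RM)^2\big)^d\le e^J,$$
a contradiction. There are thus at most $J$ episodes, including the unfinished one.

### Final Regret Result

By Lemma F.2,
$$\mathcal R_T\le AN(n+m+1)+J(\Lambda+3D+2M+1).$$
Substituting $J=\widetilde{\mathcal O}(S^2A)$, $M=\widetilde{\mathcal O}(n/\epsilon)$, $D=\widetilde{\mathcal O}(n/(S\epsilon^2))$ and $\eta^2T=\widetilde{\mathcal O}(\Gamma\epsilon^{-2}\sqrt T)$ proves the theorem. ∎

## D PROOF OF THEOREM 6.2

Here $M=\lceil2\log_2(ST)\rceil\ge\ell+1$ and $\bar R=D+1$.

**Lemma D.1.** *Under Assumptions 1 and 4, (F) holds.*

*Proof.* Let $\Phi(x,y)=\sum_{u<v}|x_uy_v-x_vy_u|^{1/2}$. Cauchy–Schwarz on $E_{a,s}$ and on its complement gives
$$\sum_o\sqrt{\mathbb O_a(o|s)\mathbb O_a(o|s')}\le2\sqrt\gamma\qquad(s\ne s').$$
Bounded out-degree gives $\sum_u\sqrt{\mathbb T_a(u|s)}\le\sqrt k$, and hence $\Phi(\mathbb T_a(\cdot|s),\mathbb T_a(\cdot|s'))\le k$. By the Cauchy–Binet formula and subadditivity of the square root,
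$$\sum_o\Phi(\mathbb B_{a,o}x,\mathbb B_{a,o}y)\le2k\sqrt\gamma\,\Phi(x,y)\le\tfrac12\Phi(x,y).$$
Summing over the words of a tree gives $\sum_w\Phi(\mathbb B_wb,\mathbb B_w\mathbf 1)\le2^{-M}S^2/2$.

Take $x=\mathbb B_wb$, $y=\mathbb B_w\mathbf 1$ and $z=|b_w-\hat b(w)|\le2$. Then
$$|x||y|z=\sum_u\Big|\sum_v(x_uy_v-x_vy_u)\Big|\le2\Phi(x,y)^2.$$
Since $|x|\le|y|$, we get $|x|z\le\sqrt{2|x||y|z}\le2\Phi(x,y)$. Summing over $w$ yields $\mathbb Ez\le S^22^{-M}\le T^{-2}$. ∎

### Identification under Adaptive Policies

**Lemma D.2.** *Let Assumption 4 hold. Take models $\mathbb T,\mathbb T'$ of degree $k$, priors $b,b'$, and a tree of depth $\ell+1$. Let $P$ and $P'$ be the two laws of the observed word, and let $\Delta(s,a)=|\mathbb T_a(\cdot|s)-\mathbb T'_a(\cdot|s)|$. With expectations under $(\mathbb T,b)$,*
$$\mathbb E\Delta(s_0,a_0)\le3|P-P'|+\frac1{3\ell}\sum_{j=1}^{\ell-1}\mathbb E\Delta(s_j,a_j).$$

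*Proof.* Set $y(s,u)=b(s)\mathbb T_{a_0}(u|s)-b'(s)\mathbb T'_{a_0}(u|s)$. Then $\mathbb E\Delta(s_0,a_0)\le|y|+|b-b'|\le2|y|$. We build an observable test $\varphi\in\{-1,0,1\}$ that guesses the sign of $y(s_0,s_1)$. Edges below refer to the union of the two graphs for the current action.

Let $Z_0$ be the set of all states. For $j=0,\dots,\ell-1$:

1. A state $s$ *fires* if $o_j\in E_{a_j,s}$. Keep the states of $Z_j$ that fire. If there are more than $1+|Z_j|/(4k)$ of them, keep none.
2. Let $Z_{j+1}$ be the set of successors of the kept states.
3. Each $u\in Z_{j+1}$ selects its first kept predecessor $s$. Its label is $\operatorname{sign}y(s,u)$ if $j=0$, and the label of $s$ otherwise. States outside $Z_{j+1}$ have label $0$.

Since $|Z_{j+1}|\le2k+|Z_j|/2$, we have $|Z_\ell|\le4k$. Let $\varphi$ be the label of the first state of $Z_\ell$ that fires at step $\ell$, or $0$ if none fires.

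Let $\lambda_0=\operatorname{sign}y(s_0,s_1)$, let $\lambda_j$ be the label of $s_j$ for $1\le j\le\ell$, and let $\lambda_{\ell+1}=\varphi$. Fix any past and any edge $(s_j,s_{j+1})$ with $j<\ell$. Whether or not $s_j\in Z_j$, we have $\lambda_{j+1}=\lambda_j$ unless one of these events occurs:

- $s_j$ does not fire, which has probability at most $\gamma$.
- Another predecessor of $s_{j+1}$ fires, which has probability at most $(2k-1)\gamma$.
- More than $|Z_j|/(4k)$ other states of $Z_j$ fire, which has probability at most $4k\gamma$ by Markov's inequality.

Similarly, $\lambda_{\ell+1}\ne\lambda_\ell$ has conditional probability at most $(4k+1)\gamma$.

Let $F_j(u)$ be the mean of $\varphi$ given the past, $s_j$ and $s_{j+1}=u$, when all later transitions follow $\mathbb T'$. The bounds above give, for every past and every edge,
$$|F_j(u)-\lambda_j|\le\omega:=12k\gamma(\ell+1)\le\frac1{10(\ell+1)}.$$
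Exchanging the transitions one at a time,
$$\mathbb E_P\varphi-\mathbb E_{P'}\varphi=\sum_{s_0,u}y(s_0,u)F_0(u)+\sum_{j=1}^{\ell-1}\mathbb E\sum_u(\mathbb T_{a_j}-\mathbb T'_{a_j})(u|s_j)\,F_j(u).$$
The first term is at least $(1-\omega)|y|$. For $j\ge1$, the label $\lambda_j$ does not depend on $u$ and the transition differences sum to zero. The $j$-th term is therefore at least $-\omega\,\mathbb E\Delta(s_j,a_j)$. The left side is at most $|P-P'|$, and rearranging proves the lemma. ∎

### Confidence Sets

For a bias function $v$, the functions $T\rho^*+v-\max v$ and $T\rho^*+v-\min v$ are a subsolution and a supersolution of the discounted Bellman equation. Hence $V_{\theta^*}$ has span at most $D$.

Take a maximal $(\delta/T^2)$-separated subset of the degree-$k$ models whose discounted value has span at most $D$. Pair it with all initial states to obtain $\Theta$. A volume bound for each support pattern gives $L=\widetilde{\mathcal O}(kSA)$.

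Condition on $s_0$. Replacing $\theta^*$ by its nearest net point changes the law of the trajectory by at most $\delta$ in total variation, and changes $T\rho_{\theta^*}$ by at most $1$. At this cost we assume $\theta^*\in\Theta$.

Let $\mathcal F_t$ be the observed history before step $t$, and let $\mathcal L_t(\theta)$ be the likelihood ratio of $\theta$ to $\theta^*$. Since $\mathbb E\mathcal L_t(\theta)\le1$, with probability at least $1-\delta$ we have $\theta^*\in\mathcal C$ at all times.

Let $P_i$ and $P_i^\theta$ be the laws of steps $i,\dots,i+\ell$ given $\mathcal F_i$, under $\theta^*$ and $\theta$. Put $H_i^2=\sum\big(\sqrt{P_i}-\sqrt{P_i^\theta}\big)^2$, so that $|P_i-P_i^\theta|\le2H_i$. The square root of the likelihood ratio of this block has conditional mean $1-H_i^2/2\le e^{-H_i^2/2}$. Therefore
$$\mathbb E\Big[\sqrt{\mathcal L_t(\theta)}\,\exp\Big(\tfrac12\sum_iH_i^2\Big)\Big]\le1,$$
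where the sum runs over $i<t-\ell$ in one residue class modulo $\ell+1$.

Apply Markov's inequality with a union bound over $\theta$, $t$ and the class. Every $\theta\in\mathcal C$ has $\mathcal L_t(\theta)\ge e^{-L}$. So, outside an event of probability $\delta$, each class sum is at most $3L$, and
$$\sum_{i<t-\ell}|P_i-P_i^\theta|\le2\sqrt{3(\ell+1)LT}.\tag{6}$$

Let $b_i^*$ be the true belief, let $\Delta_\theta$ be the row error of $\theta$, and put $e_i(\theta)=\sum_sb_i^*(s)\Delta_\theta(s,a_i)\le2$. The algorithm is deterministic, so given $\mathcal F_i$ it follows a tree. Lemma D.2 then gives
$$\mathbb E\Big[e_i-\frac1{3\ell}\sum_{j=1}^{\ell-1}e_{i+j}\,\Big|\,\mathcal F_i\Big]\le3|P_i-P_i^\theta|.$$
Summed over $i<t-\ell$, the variables inside the expectation total at least $\frac23\sum_{i<t}e_i-2\ell$. Use (6) and Lemma F.3, with a union bound over $\Theta$. Outside a further event of probability $\delta$, every $\theta\in\mathcal C$ at time $t$ satisfies
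$$\sum_{i<t}e_i(\theta)\le B':=24M\sqrt{LT}.\tag{7}$$

### Final Regret Result

Set $\Lambda=2\bar RM(B'+SA)$. Consider an episode with model $\theta$, again continuing its policy past the stopping time for the analysis. Lemmas D.1 and F.1, together with (9), give
$$\mathbb E\Big[R_t-\bar R\sum_{i=t-M}^{t-1}e_i(\theta)\,\Big|\,\mathcal F_{t-M}\Big]\le1/T.$$
The variable inside is bounded by $3\bar RM$. By Lemma F.3, outside an event of probability $\delta$, every episode satisfies
$$Y\le\bar RM\Big(B'+\sum_{i\in\text{episode}}e_i(\theta)\Big).\tag{8}$$
A completed episode therefore has $\sum_{i\in\text{episode}}e_i(\theta)>B'+2SA$.

Define $N_t(s,a)=\sum_{i<t}b_i^*(s)\mathbf 1\{a_i=a\}$. Suppose that no quantity $1+N_t(s,a)$ doubled during a completed episode. Then (7) and $\Delta_\theta\le2$ would bound the last sum by $B'+2SA$, a contradiction. Hence at most $SA\log_2(T+1)$ episodes are completed.

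Lemma F.2 now gives $\mathcal R_T=\widetilde{\mathcal O}\big(DSA(\sqrt{kSAT}+SA)\big)$. This is the claim when $SA\le T$, and otherwise the claim is trivial. ∎

## E PROOF OF THEOREM 7.1

Write $k=8q$ and $S=4q\cdot2^j$, so that $j\ge2$. Let $W=2^j-2$. A state consists of a mode in $\{\text{lock},\text{shuffle}\}$, a position $x$ modulo $2^j$, a bit $z$, and an index $i\in\{1,\dots,q\}$. The first three coordinates form its *group*.

**Dynamics** The index is redrawn uniformly at every step. The other coordinates depend on a key $c\in\{0,1\}^W$.

- In shuffle mode, $x$ becomes $2x$ or $2x+1$. This choice, the next mode and the next bit are uniform and independent.
- In lock mode, $x$ becomes $x+1$, and the mode switches with probability $2^{-j}$. The bit is set to $1$ if $x=0$. It is kept if $1\le x\le W$ and the action is $c_x$. Otherwise it is redrawn uniformly.

Out-degrees are at most $8q$ and in-degrees at most $6q$. The mode and position form an autonomous chain, which we start in stationarity, with $z$ and $i$ uniform.

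**Sensor** Use Example 4.1 with $\alpha=1/2$ and codewords $u_g\otimes v_i$. The vectors $u_g$, one per group, are the rows of a Hadamard matrix. The $v_i$ are the rows of the Sylvester–Hadamard matrix of order $q$ with its constant column removed. Then $\kappa=2$, and the off-diagonal entries of $G$ are at most $1/(q-1)\le16/k$ in absolute value. Since $\sum_iv_i=0$ and the index is always fresh, these outputs are uniform and independent of the groups visited.

Append a reward bit. Its mean is $3/4$ in the group (lock, $x=W+1$, $z=1$) and $1/4$ elsewhere. Then $O\le4S$, and likelihood ratios are at most $9$.

**Reachability** Take $n=j+1$. From any state, the chain can enter shuffle mode and then shuffle $j$ times. So after $n$ steps, each mode and position has probability at least $8^{-j}$, and each state at least $8^{-j}/(2q)$. Assumption 3 holds because $8^{-j}9^{-n}/(2q)\ge S^{-7}$.

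**Regret** Consider the null model in which no action ever keeps the bit. There, every policy earns the same expected reward $\rho_0$ at each step.

In the model with key $c$, consider a visit to (lock, $W+1$). The bit equals $1$ if the previous $W+1$ steps were in lock mode and the last $W$ actions spelled $c$. Otherwise it is a fair coin that has not influenced any earlier observation. The two interactions can therefore be coupled until the learner plays $c$ in consecutive steps.

In the null model the learner plays at most $T$ words of length $W$. Hence some key is played with probability at most $T2^{-W}$. For this key, the expected total reward is at most $T\rho_0+T^22^{-W}\le T\rho_0+1$, because $W/2=S/k-1$.

A policy that knows $c$ can repeat a cycle of length $n+2^j\le2^{j+1}$: it takes $n+1$ fixed actions, then plays $c$, then takes one more action. With probability at least $8^{-j}/3$, the chain is at (lock, $0$) after $n$ steps and stays in lock mode to the end of the cycle. On this event the expected reward rises by $1/4$, and it never falls otherwise. Thus
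$$\rho^*\ge\rho_0+16^{-j}/24\ge\rho_0+S^{-4},$$
which gives $\mathbb E\,\mathcal R_T\ge T/S^4-1$. ∎

## F AUXILIARY RESULTS

Run two models $\theta$ and $\theta^*$ from the same prior with the same policy. Exchanging their transitions one at a time shows that the joint laws of the states and observations at steps $0,\dots,j$ satisfy
$$|\mathbb P_\theta-\mathbb P_{\theta^*}|\le\mathbb E_{\theta^*}\sum_{i<j}\big|\mathbb T^\theta_{a_i}(\cdot|s_i)-\mathbb T^{\theta^*}_{a_i}(\cdot|s_i)\big|.\tag{9}$$

**Lemma F.1.** *Let the episode's model $\theta$ satisfy (F), and let $t\ge t_0+M$. Fix any history before $t-M$ and any prior on $s_{t-M}$. If the following steps are generated by $\theta$, then $|\mathbb ER_t|\le1/T$.*

*Proof.* Let $b_t$ and $b_{t+1}$ be the exact beliefs from this prior. By (1) and the choice of $a_t$,
$$\mathbb ER_t=\mathbb E\big[Q_\theta(\hat b_t,a_t)-Q_\theta(b_t,a_t)\big]+\beta\,\mathbb E\big[h_\theta(b_{t+1})-h_\theta(\hat b_{t+1})\big].$$
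By (F), each term is at most $(T/2)T^{-2}$ in absolute value. For the second term, first condition on step $t-M$. ∎

**Lemma F.2.** *If $\rho_\theta\ge\rho^*$ and $-D\le h_\theta\le0$, the regret of an episode is at most $\Lambda+3D+2M+1$.*

*Proof.* The first $2M$ steps cost at most $2M$. Over the remaining steps, telescoping gives
$$\sum_t(\rho_\theta-r(o_t))=Y+\sum_t\big(\beta h_\theta(\hat b_{t+1})-h_\theta(\hat b_t)\big)\le Y+2D.$$
The stopping rule gives $Y\le\Lambda+D+1$. ∎

**Lemma F.3.** *Let $|\zeta_i|\le c$, with $\zeta_i$ measurable with respect to $\mathcal H_{i+\tau}$ for a filtration $(\mathcal H_i)$. With probability at least $1-\delta'$, for all $t\le T$,*
$$\Big|\sum_{i<t}\big(\zeta_i-\mathbb E[\zeta_i|\mathcal H_i]\big)\Big|\le c\sqrt{2\tau T\log(2T/\delta')}.$$

*Proof.* Within each residue class modulo $\tau$, the terms are martingale differences with range at most $2c$. Apply the Azuma–Hoeffding inequality to each of the at most $T$ prefixes of these classes. Then add the classes using Cauchy–Schwarz. ∎
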